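# The Optimal Dimension-Free Cost of Inexact Forward–Backward Algorithms with Lipschitz Regularizers under the Kurdyka–Łojasiewicz Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rates for inexact forward–backward algorithms under the Kurdyka–Łojasiewicz (KL) inequality are usually stated per outer iteration, which ignores the inner routine that approximates the proximal point. We determine the total cost. The objective is $f=f_0+g(A\,\cdot)$, where $f_0$ has an $L$-Lipschitz gradient and may be nonconvex, $g$ is convex and $M$-Lipschitz, and $\|A\|\le1$. We assume $\operatorname{dist}(0,\partial f)\ge c(f-f^*)^\theta$ on a sublevel set $[f\le f^*+\Delta]$ containing the starting point, with $c\Delta^\theta\le M/100$. For $\theta\in(0,1)$ and small $\delta$, the number of products with $A$ and $A^T$ needed to reach accuracy $\delta$, in the worst case over all dimensions, is of order
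$$Mc^{-1}\delta^{-\theta}+LMc^{-3}\delta^{1-3\theta}.$$
The lower bound holds for randomized and parallel methods that know $f_0$ and $g$ completely, on problems with $f_0$ analytic, $g$ semialgebraic, and a single stationary point. An inexact forward–backward algorithm attains it. If $\theta>1/2$, or if $\theta=1/2$ and $c^2\le L$, so does a variable metric linesearch algorithm that does not know $c$, $\theta$, or $\Delta$.

**Key words.** inexact proximal operator, Kurdyka–Łojasiewicz exponent, nonconvex optimization, lower complexity bounds

**AMS subject classifications.** 65K05, 90C26, 90C60, 68Q17

## 1. Introduction

Variational models in imaging and statistics often take the form
$$\operatorname*{argmin}_{x\in\mathbb R^n}\ f(x)\equiv f_0(x)+f_1(x),\qquad f_1(x)=g(Ax),\tag{1.1}$$
with a smooth, possibly nonconvex data term $f_0$, a matrix $A$, and a convex function $g$. Total variation and overlapping group penalties are standard examples. For these, the proximal operator of $g$ is explicit but that of $f_1$ is not. A forward–backward (FB) algorithm therefore runs an inner routine at each outer iteration, and each inner iteration multiplies by $A$ and $A^T$.

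Bonettini, Prato, and Rebegoldi [7] proved that bounded sequences generated by such a scheme converge when $f_0$ is analytic, $f_1$ is subanalytic, and the tolerances vanish fast enough. With relative tolerances they also obtained the usual rates of the KL framework [2], in terms of the exponent $\theta$ of a surrogate built from the FB envelope. Inexact methods have since been treated in more general KL frameworks [6, 20]. Rates per outer iteration, however, hide the growing accuracy required of the inner routine, and [7] closes by proposing a search for cheaper routines. How fast can one converge when every product is counted? Can a better routine preserve the outer rates?

Total cost has been studied in neighboring settings. For convex problems, restarted smoothing exploits error bounds [21], and quadratic growth of the inner dual problem gives stronger guarantees [11]. Lower bounds are known for linear equations [13] and sharp primal–dual problems [1]. Without convexity or a KL inequality, about $\varepsilon^{-3}$ first-order operations give an $\varepsilon$-stationary point [10]. Lower bounds of this order were recently proved for nonconvex–concave minimax problems [14, 19], and bounds involving the condition number of $A$ appear in [12, 16]. For smooth problems with $\theta=1/2$, see [22] and the decentralized bound in [4]. These nonconvex lower bounds hide the smooth function behind an oracle or restrict the iterates to a linear span. To our knowledge, the total cost of (1.1) under a KL inequality has remained undetermined.

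We determine it for Lipschitz $g$, when the KL inequality holds on a sufficiently low sublevel set containing the starting point (Assumptions 1 and 2). The exponents for the function values are as follows.

| KL exponent | Error after $k$ outer iterations [7] | Optimal worst-case error after $N$ products |
|---|---|---|
| $0<\theta\le 1/2$ | linear rate | $N^{-1/\theta}$ |
| $1/2<\theta<1$ | $k^{-1/(2\theta-1)}$ | $N^{-1/(3\theta-1)}$ |

For small target errors, the bounds also match in the Lipschitz and KL constants. They cover $\theta=0$ and the distance to the solution set as well.

The upper bounds are assembled from standard tools. The main contribution is the lower bound, Theorem 3. It allows a method to know $f_0$ and $g$ entirely, to compute without limit, to randomize, and to request any prescribed number of products in parallel. Its hard problems satisfy the analyticity assumptions of [7] and have exactly one stationary point. Thus, for $\theta\ge1/2$, the outer and inner costs necessarily multiply. No warm start, variable metric, or primal–dual reformulation avoids this if it accesses $A$ through products.

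The worst case is taken over all dimensions, and the hard problem depends on the target accuracy. Its dimension is polynomial in the inverse accuracy and the parallel width for deterministic methods. For randomized methods we give no explicit bound on the dimension.

The construction uses a monotone variant of the chain of Carmon et al. [8], with links separated by paths as in [12, 16]. The new step moves all the hidden information into $A$: the known function $f_0$ contains many copies of each link, and $A$ determines which copies are connected.

Section 2 fixes the setting. Section 3 describes the algorithms and bounds their cost, section 4 proves the lower bound, and section 5 concludes.

## 2. Problem description and preliminaries

### 2.1. Notation

We write $t_+=\max\{t,0\}$ and $t_-=(-t)_+$. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ the Frobenius norm. For $\mu\ge1$, $\mathcal M_\mu$ is the set of symmetric matrices with spectrum in $[1/\mu,\mu]$, and $\|x\|_D^2=x^TDx$. The conjugate of $g$ is $g^*$. We set $f^*=\inf f$ and $\partial f=\nabla f_0+\partial f_1$, and call $x$ stationary if $0\in\partial f(x)$.

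### 2.2. Problem description

Fix $L,M,c,\Delta>0$ and $\theta\in[0,1)$. The starting point is the origin.

**Assumption 1.**

(i) $\nabla f_0$ is $L$-Lipschitz on $\mathbb R^n$.

(ii) $g$ is convex and $M$-Lipschitz, and $\|A\|\le1$.

(iii) $f(0)-f^*\le\Delta$, and
$$\operatorname{dist}(0,\partial f(x))\ge c\,(f(x)-f^*)^\theta\quad\text{whenever }0<f(x)-f^*\le\Delta.\tag{2.1}$$

**Assumption 2.** $c\Delta^\theta\le M/100$.

The condition $\|A\|\le1$ is a normalization. For $\theta>0$, Assumption 2 says that $\Delta$ is small enough.

**Definition 1.** A *method with $Q$ rounds of width $P$* is given $f_0$, $g$, and the parameters above. In each round it selects at most $P$ vectors and receives their products with $A$ or $A^T$. It then outputs a point $\hat x$. Queries and output are arbitrary measurable functions of the answers in earlier rounds and, for a randomized method, of an independent seed.

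A method using $N$ products in total has $N$ rounds of width one. We will show that the optimal cost has the order of
$$\mathcal W(\delta)=\begin{cases}\dfrac{M}{c\,\delta^{\theta}}\Big(1+\dfrac{L\,\delta^{1-2\theta}}{c^2}\Big),&0<\theta<1,\\[2mm]\dfrac Mc\log\dfrac\Delta\delta,&\theta=0.\end{cases}\tag{2.2}$$
The phrase "for small $\delta$" refers to a threshold depending only on $L,M,c,\theta,\Delta$ and any fixed algorithmic parameters. The threshold never depends on the dimension or on the particular problem.

### 2.3. The Kurdyka–Łojasiewicz property

The desingularizing function associated with (2.1) is $\phi(s)=s^{1-\theta}/(c(1-\theta))$. It gives a standard error bound; see [3].

**Lemma 1.** *Under Assumption 1, if $f(x)-f^*\le\Delta$, then $\operatorname{dist}(x,\operatorname{argmin}f)\le\phi(f(x)-f^*)$.*

*Proof.* Let $u=\phi(f-f^*)$ and $t\in(0,1)$. Ekeland's principle gives a point $y$ that minimizes $u+t\|\cdot-y\|$ and satisfies $u(y)+t\|y-x\|\le u(x)$. If $f(y)>f^*$, optimality gives $\operatorname{dist}(0,\partial f(y))\le tc(f(y)-f^*)^\theta$, contradicting (2.1). Hence $y$ minimizes $f$ and $\|y-x\|\le u(x)/t$. Let $t\to1$. ∎

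### 2.4. The forward–backward envelope

As in [7], set
$$h_{\alpha,D}(y,x)=\nabla f_0(x)^T(y-x)+\tfrac1{2\alpha}\|y-x\|_D^2+f_1(y)-f_1(x).$$
The gap between $f$ and its FB envelope is $\Gamma_{\alpha,D}(x)=-\min_yh_{\alpha,D}(y,x)\ge0$. It will control both the progress and the cost of an outer iteration.

**Lemma 2.** *Suppose Assumption 1 holds, $0<\alpha\le1/L$, and $s=f(x)-f^*\in(0,\Delta]$. Then*
$$\Gamma_{\alpha,I}(x)\ge\min\{s/6,\ \alpha c^2s^{2\theta}/32\}.$$

*Proof.* Write $\Gamma=\Gamma_{\alpha,I}(x)$ and let $y$ minimize $h_{\alpha,I}(\cdot,x)$. Strong convexity gives $\|y-x\|^2\le2\alpha\Gamma$. The upper and lower quadratic bounds on $f_0$ give
$$f(x)-3\Gamma\le f(x)-\Gamma-\|y-x\|^2/\alpha\le f(y)\le f(x).$$
If $\Gamma<s/6$, it follows that $s/2<f(y)-f^*\le\Delta$. Since $(x-y)/\alpha+\nabla f_0(y)-\nabla f_0(x)\in\partial f(y)$, inequality (2.1) yields
$$c^2(s/2)^{2\theta}\le4\|y-x\|^2/\alpha^2\le8\Gamma/\alpha.\qquad∎$$

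## 3. Algorithms and complexity analysis

### 3.1. Description of the algorithms

Fix $x$, $\alpha>0$, and $D\in\mathcal M_\mu$. Define
$$\mathcal L(y,v)=\nabla f_0(x)^T(y-x)+\tfrac1{2\alpha}\|y-x\|_D^2+v^TAy-g^*(v)-f_1(x).$$
Its supremum over $v$ is $h_{\alpha,D}(y,x)$, and its minimizer in $y$ is $y(v)=x-\alpha D^{-1}(\nabla f_0(x)+A^Tv)$. The dual function $\Psi(v)=\mathcal L(y(v),v)$ satisfies $\Psi\le-\Gamma_{\alpha,D}(x)$.

The inner routine is the accelerated dual method with primal averaging; see Tseng [17]. Let $t_0=1$ and define $t_{j+1}>0$ by $t_{j+1}^2=(1-t_{j+1})t_j^2$, so that $t_j\le2/(j+2)$. Starting from any $u_0=v_0\in\operatorname{dom}g^*$ and $\tilde y_0=x$, compute
$$\begin{aligned}w_j&=(1-t_j)v_j+t_ju_j,\\u_{j+1}&=\operatorname*{argmax}_v\ \mathcal L(y(w_j),v)-\tfrac{\alpha\mu t_j}2\|v-u_j\|^2,\\v_{j+1}&=(1-t_j)v_j+t_ju_{j+1},\\\tilde y_{j+1}&=(1-t_j)\tilde y_j+t_jy(w_j).\end{aligned}\tag{3.1}$$
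The second line is a proximal step on $g^*$. The only products needed are $A^Tu_0$, $Ay(w_j)$, and $A^Tu_{j+1}$. All others, including those in the tests below, are linear combinations of products already computed. Hence $J\ge1$ inner iterations cost at most $3J$ products.

**Lemma 3.** *Under Assumption 1(ii), for every $j\ge1$,*
$$h_{\alpha,D}(\tilde y_j,x)-\Psi(v_j)\le8\alpha\mu M^2/(j+1)^2.$$

*Proof.* Put $\psi_j=\mathcal L(y(w_j),\cdot)$ and fix $v\in\operatorname{dom}g^*$. Completing the square gives $0\le\psi_j-\Psi\le\frac{\alpha\mu}2\|\cdot-w_j\|^2$ on $\operatorname{dom}g^*$. By concavity of $\psi_j$ and optimality of $u_{j+1}$,
$$\begin{aligned}\Psi(v_{j+1})&\ge(1-t_j)\Psi(v_j)+t_j\psi_j(u_{j+1})-\tfrac{\alpha\mu t_j^2}2\|u_{j+1}-u_j\|^2\\&\ge(1-t_j)\Psi(v_j)+t_j\psi_j(v)-\tfrac{\alpha\mu t_j^2}2\big(\|v-u_j\|^2-\|v-u_{j+1}\|^2\big).\end{aligned}$$
Let $e_j=\mathcal L(\tilde y_j,v)-\Psi(v_j)$. Convexity of $\mathcal L(\cdot,v)$ now gives
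$$e_{j+1}\le(1-t_j)e_j+\tfrac{\alpha\mu t_j^2}2\big(\|v-u_j\|^2-\|v-u_{j+1}\|^2\big).$$
Dividing by $t_j^2$ and summing yields $e_j\le\frac{\alpha\mu}2t_{j-1}^2\|v-u_0\|^2$. Since $g$ is $M$-Lipschitz, $\|v-u_0\|\le2M$. Take the supremum over $v$. ∎

The first outer scheme is the variable metric inexact linesearch algorithm (VMILA) of [5, 7], with a fixed relative tolerance and the routine (3.1).

---

**Algorithm 3.1. VMILA with an averaged dual routine.**

Fix $0<\alpha_{\min}\le\alpha_{\max}$, $\mu\ge1$, $\beta,\eta\in(0,1)$, and $x^{(0)}=0$. For $k=0,1,\dots$:

STEP 1. Select any $\alpha_k\in[\alpha_{\min},\alpha_{\max}]$ and $D_k\in\mathcal M_\mu$. Write $h_k=h_{\alpha_k,D_k}(\cdot,x^{(k)})$.

STEP 2. Run (3.1) until $h_k(\tilde y_j)\le\eta\Psi(v_j)$ with $j\ge1$. Put $\tilde y^{(k)}=\tilde y_j$ and $d^{(k)}=\tilde y^{(k)}-x^{(k)}$.

STEP 3. Find the largest $\lambda_k\in\{1,\frac12,\frac14,\dots\}$ with $f(x^{(k)}+\lambda_kd^{(k)})\le f(x^{(k)})+\beta\lambda_kh_k(\tilde y^{(k)})$.

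STEP 4. Let $x^{(k+1)}$ be whichever of $\tilde y^{(k)}$ and $x^{(k)}+\lambda_kd^{(k)}$ has the smaller value of $f$.

---

STEP 2 terminates whenever $x^{(k)}$ is not stationary. The second scheme uses the KL parameters, and lets the steplength vanish when $\theta<1/2$.

---

**Algorithm 3.2. Inexact FB algorithm in stages.**

Set $x=0$, $D=I$, and $\mu=1$. For $s=\Delta/2,\Delta/4,\dots$:

STEP 1. Set $\alpha=\min\{1/L,\ s^{1-2\theta}/c^2\}$ and $J=\lceil23M/(cs^\theta)\rceil$.

STEP 2. Repeat $\lceil64\max\{1,Ls^{1-2\theta}/c^2\}\rceil$ times: run $J$ iterations of (3.1), and replace $x$ by $\tilde y_J$ if $h_{\alpha,I}(\tilde y_J,x)<0$.

---

### 3.2. Total cost under the KL property

**Theorem 1.** *Suppose Assumptions 1 and 2 hold. For small $\delta$, Algorithm 3.2 finds a point with*
$$f(x)-f^*\le\delta\quad\text{and}\quad\operatorname{dist}(x,\operatorname{argmin}f)\le\phi(\delta)\tag{3.2}$$
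*using at most $C_\theta\mathcal W(\delta)$ products, where $C_\theta$ depends only on $\theta$.*

*Proof.* Suppose stage $s$ begins with $f(x)-f^*\le2s$. Since $\alpha\le1/L$, we have $f(y)\le f(x)+h_{\alpha,I}(y,x)$, so the objective never increases. Put $\gamma=\alpha c^2s^{2\theta}/32\le s/32$. While $f(x)-f^*>s$, Lemma 2 gives $\Gamma_{\alpha,I}(x)\ge\gamma$, and Lemma 3 bounds the duality gap by $\gamma/2$. Each repetition then lowers $f$ by at least $\gamma/2$. There are $\lceil2s/\gamma\rceil$ repetitions, so the stage ends with $f(x)-f^*\le s$.

By Assumption 2, the stage costs at most an absolute constant times
$$\frac M{cs^\theta}\Big(1+\frac{Ls^{1-2\theta}}{c^2}\Big).$$
Sum up to the first stage with $s\le\delta$. For $\theta\ge1/2$, both sums are geometric and give $C_\theta\mathcal W(\delta)$. For $\theta<1/2$, the bracket is at most $2$ after finitely many stages. The cost of those initial stages is bounded independently of $\delta$, and is absorbed because $\mathcal W(\delta)\to\infty$. The remaining sum is at most $C_\theta\mathcal W(\delta)$. Lemma 1 gives the distance bound. ∎

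**Theorem 2.** *Suppose Assumptions 1 and 2 hold, and either $\theta>1/2$, or $\theta=1/2$ and $c^2\le L$. For small $\delta$, Algorithm 3.1 reaches (3.2) using at most $CLMc^{-3}\delta^{1-3\theta}$ products. The constant $C$ depends only on $L\alpha_{\min}$, $L\alpha_{\max}$, $\mu$, $\beta$, and $\eta$.*

*Proof.* Let $\Gamma_k=\Gamma_{\alpha_k,D_k}(x^{(k)})$. Since $\Psi\le-\Gamma_k$, the test in STEP 2 holds once the duality gap is at most $(1-\eta)\Gamma_k$. By Lemma 3, the number of inner iterations is at most
$$1+M\sqrt{\frac{8\alpha_{\max}\mu}{(1-\eta)\Gamma_k}}.\tag{3.3}$$
On exit, $h_k(\tilde y^{(k)})\le-\eta\Gamma_k$. Strong convexity of $h_k$ at the midpoint of $x^{(k)}$ and $\tilde y^{(k)}$ gives $\|d^{(k)}\|_{D_k}^2\le8\alpha_k\Gamma_k$. Hence, for $\lambda\in[0,1]$,
$$f(x^{(k)}+\lambda d^{(k)})-f(x^{(k)})\le\lambda h_k(\tilde y^{(k)})+\tfrac L2\lambda^2\|d^{(k)}\|^2\le\lambda\Big(1-\frac{4L\alpha_{\max}\mu\lambda}\eta\Big)h_k(\tilde y^{(k)}).$$
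Thus $\lambda_k\ge\lambda_{\min}:=\min\{1,(1-\beta)\eta/(8L\alpha_{\max}\mu)\}$, and
$$f(x^{(k)})-f(x^{(k+1)})\ge\beta\eta\lambda_{\min}\Gamma_k.\tag{3.4}$$

Set $\bar\alpha=\min\{\alpha_{\min}/\mu,1/L\}$, so that $\Gamma_k\ge\Gamma_{\bar\alpha,I}(x^{(k)})$. For $s=2^i\delta<\Delta$, $i\ge0$, consider the iterations with $s<f(x^{(k)})-f^*\le2s$. If $c^2s^{2\theta-1}\le L$, Lemma 2 gives $\Gamma_k\ge\bar\alpha c^2s^{2\theta}/32$. By (3.4) there are at most $CLs^{1-2\theta}/c^2$ such iterations. By (3.3) and Assumption 2, each costs at most $CM/(cs^\theta)$ products. The sum over these $s$ is geometric and has the required order.

Other values of $s$ occur only if $\theta>1/2$. They are bounded away from zero, so Lemma 2, (3.3), and (3.4) bound their total cost independently of $\delta$. Lemma 1 completes the proof. ∎

## 4. Limitations of all methods based on products

### 4.1. Hiding a matrix among many coordinates

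Let $V$ be a finite set of nodes with levels $\operatorname{lev}:V\to\{0,\dots,K\}$. Let $B\in\mathbb R^{V\times V}$ satisfy $B_{ii'}=0$ whenever the levels of $i$ and $i'$ differ by more than one.

Make $d$ copies of every node, so that the space is $\mathbb R^n=\mathbb R^{V\times\{1,\dots,d\}}$. A *labeling* is a vector $\pi\in\{1,\dots,d\}^{K+1}$, indexed by the levels, with $\pi_0=1$. The coordinates $(i,\pi_{\operatorname{lev}(i)})$ are called *selected*. Let $U:\mathbb R^V\to\mathbb R^n$ be the isometry that places $\xi_i$ at the selected copy of $i$, and put
$$G_\pi=I+U(B-I)U^T.$$
This matrix acts as $B$ on the selected coordinates and as the identity on the others. Let $\Pi_t$ project onto the selected coordinates of level at least $t$. Given $\omega>0$, call $(\pi,G)$ *admissible* if $\|G-G_\pi\|\le\omega$.

The next lemma says that a method discovers at most one level per round, however small $\omega$ is. Its randomized part uses Gaussian conditioning as in [15] and Le Cam's notion of contiguity [18, Chapter 6].

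**Lemma 4.** *Fix $B$ as above, integers $P\ge1$ and $0\le Q<K$, and $\omega,\tau,\bar R>0$. Say that $\hat x$ finds $\pi$ if $\|\hat x\|\le\bar R$ and $\|\Pi_{Q+1}\hat x\|\ge\tau$. Consider methods with $Q$ rounds of width $P$ that access $(\pi,G)$ only through products with $G$ and $G^T$.*

*(i) If $d>PQ(1+2\|B-I\|_F^2/\omega^2)+\bar R^2/\tau^2$, every deterministic method fails to find $\pi$ on some admissible pair.*

*(ii) Given $\varpi>0$, for all sufficiently large $d$, every randomized method finds $\pi$ with probability at most $\varpi$ on some admissible pair.*

*Proof. Normal form.* We may let each query $y$ return both $Gy$ and $G^Ty$. By orthogonalization and padding, we may assume that each round has exactly $P$ queries and that $y_1,\dots,y_{PQ}$ are orthonormal. Let $\Lambda_k$ project onto $\{y_1,\dots,y_k\}^\perp$, and define
$$Z_k(G)=(\Lambda_{k-1}Gy_k,\ \Lambda_kG^Ty_k).$$
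In an orthonormal basis beginning with the queries, $Z_k(G)$ lists those entries of column $k$ and row $k$ that are absent from earlier rows and columns. We may therefore assume that the answer to $y_k$ is $Z_k(G)$.

*A reference experiment.* Draw $\pi_1,\dots,\pi_K$ independently and uniformly. Define $G^{[t]}$ like $G_\pi$, after setting to zero the rows and columns of $B-I$ whose levels exceed $t$. It depends only on $\pi_0,\dots,\pi_t$.

Fix $\varsigma\ge0$ and independent standard Gaussian vectors $\zeta_k\in\mathbb R^{2n}$. Answer a query $y_k$ in round $t$ by $\operatorname{diag}(\Lambda_{k-1},\Lambda_k)Y_k$, where
$$Y_k=\big(G^{[t]}y_k,\ (G^{[t]})^Ty_k\big)+\varsigma\zeta_k.\tag{4.1}$$
Denote the resulting law by $\mathbb P_0$, and put
$$\Xi_k=\big((G_\pi-G^{[t]})y_k,\ (G_\pi-G^{[t]})^Ty_k\big).$$
Both indices of every deleted nonzero entry of $B-I$ have level at least $t$. Consequently $\|\Xi_k\|^2\le2\|B-I\|_F^2\|\Pi_ty_k\|^2$.

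Under $\mathbb P_0$, the queries in round $t$ are independent of $(\pi_t,\dots,\pi_K)$, and $\hat x$ is independent of $(\pi_{Q+1},\dots,\pi_K)$. For a fixed vector $y$ and $t\ge1$, the mean of $\|\Pi_ty\|^2$ is at most $\|y\|^2/d$. Hence
$$\mathbb E_0\|\Xi_k\|^2\le\frac{2\|B-I\|_F^2}d,\qquad\mathbb P_0(\hat x\text{ finds }\pi)\le\frac{\bar R^2}{\tau^2d}.\tag{4.2}$$

(i) Take $\varsigma=0$. By (4.2) and Markov's inequality, there is a labeling for which $\sum_k\|\Xi_k\|^2\le\omega^2$ and the output does not find $\pi$. Fix this run. The maps $Z_k$ read disjoint sets of entries, so there is a matrix $E$ with
$$Z_k(E)=-\operatorname{diag}(\Lambda_{k-1},\Lambda_k)\Xi_k\quad\text{for all }k,\qquad\|E\|_F\le\omega.$$
By induction on the rounds, the method has exactly this run on $G=G_\pi+E$.

(ii) Take $\varsigma=\omega/(3\sqrt n)$ and $G=G_\pi+\varsigma W$, where $W$ has independent standard Gaussian entries. The bound $\mathbb P(\|W\|>3\sqrt n)\le e^{-n/2}$ [9, Theorem II.13] shows that $(\pi,G)$ is admissible with probability tending to one. It thus suffices to show that, for any sequence of methods with $d\to\infty$, the probability of finding $\pi$ tends to zero.

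Condition on $\pi$, the seed, and the first $k-1$ answers. The compression of $W$ to the range of $\Lambda_{k-1}$ is then a standard Gaussian matrix. This follows by induction: in a basis of that range beginning with $y_k$, the next answer reveals the first row and column, which are independent of the remaining block. Therefore $(\pi,\hat x)$ has the same law as in the experiment $\mathbb P_1$ obtained by adding $\Xi_k$ to the right-hand side of (4.1).

We claim that, for events $\mathcal E_d$ determined by $\pi$, the seed, and $Y_1,\dots,Y_k$,
$$\mathbb P_0(\mathcal E_d)\to0\quad\Longrightarrow\quad\mathbb P_1(\mathcal E_d)\to0.\tag{4.3}$$
For $k=0$ the two laws agree. Assume the claim for $k-1$. Let $q_0$ and $q_1$ be the conditional probabilities of $\mathcal E_d$ in the two experiments, as functions of $\pi$, the seed, and $Y_1,\dots,Y_{k-1}$. The two conditional laws of $Y_k$ are Gaussian with covariance $\varsigma^2I$ and with means differing by $\Xi_k$. Their likelihood ratio has second moment $\exp(\|\Xi_k\|^2/\varsigma^2)$, so the Cauchy–Schwarz inequality gives
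$$q_1\le\exp\big(\|\Xi_k\|^2/(2\varsigma^2)\big)\,q_0^{1/2}.$$
By (4.2), $\mathbb E_0\|\Xi_k\|^2/\varsigma^2\le18|V|\,\|B-I\|_F^2/\omega^2$, independently of $d$. The exponential factor is therefore bounded in $\mathbb P_0$-probability.

If $\mathbb P_0(\mathcal E_d)\to0$, then $q_0$, and hence $q_1$, tends to zero in $\mathbb P_0$-probability. By the induction hypothesis, $q_1\to0$ in $\mathbb P_1$-probability too. Since $q_1\le1$, we get $\mathbb P_1(\mathcal E_d)=\mathbb E_1q_1\to0$. This proves (4.3). Apply it with $k=PQ$ to the event in (4.2). ∎

Both families below have $\|B\|\le2$, $\omega\le1$, and a regularizer of the form
$$f_1(x)=m\|Gx-\bar b\|+m(\|x\|-R)_+.\tag{4.4}$$
This equals $g(Ax)$ for
$$A=\frac14\begin{pmatrix}G\\I\end{pmatrix},\qquad g(y,y')=m\|4y-\bar b\|+m(4\|y'\|-R)_+.$$
Since $\|G\|\le3$, we have $\|A\|\le1$. The function $g$ is convex, nonnegative, semialgebraic, and $6m$-Lipschitz, and its proximal operator is explicit. A product with $A$ or $A^T$ can be computed from one with $G$ or $G^T$.

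### 4.2. A convex family

The first term of (2.2) comes from a classical type of bidiagonal system; compare [1, 13]. For integers $m\ge2$ and $J\ge1$, let $K=(J+1)m$, $V=\{0,\dots,K\}$, $\operatorname{lev}(i)=i$, and $\rho=1-1/m$. Set
$$(B\xi)_0=\xi_0,\qquad(B\xi)_i=\xi_i-\rho\xi_{i-1}\quad(i\ge1).$$
Take $f_0=0$ and $R=1$. Let $\bar b$ equal $m^{-1/2}$ at coordinate $(0,1)$ and zero elsewhere. Put $\tau=4^{-J-2}$ and $\omega=\tau/(2m)$.

**Lemma 5.** *For every admissible pair, $f$ has exactly one stationary point $x^*$. Moreover, $f^*=0$, $f(0)=\sqrt m$, $\|x^*\|\le1$, and $\|\Pi_{Jm+1}x^*\|\ge2\tau$. For all $x\ne x^*$ and $\theta\in[0,1)$,*
$$\operatorname{dist}(0,\partial f(x))\ge\min\{f(x)^\theta/4,\ m/2\}.$$

*Proof.* The singular values of $G_\pi$ are at least $1/m$, so those of $G$ are at least $1/(2m)$. The vector $x^\circ=G_\pi^{-1}\bar b$ has selected entries $\rho^i/\sqrt m$ and no other nonzero entries. Since $\rho^m\ge1/4$,
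$$\|x^\circ\|^2\le\frac1{1+\rho}\le\frac23,\qquad\|\Pi_{Jm+1}x^\circ\|\ge\rho^K\ge4\tau.$$
The point $x^*=G^{-1}\bar b$ satisfies $\|x^*-x^\circ\|\le2m\omega=\tau$. This gives both norm bounds and $f(x^*)=0$.

For $x\ne x^*$ and $v\in\partial f(x)$, convexity gives $\|v\|\ge f(x)/\|x-x^*\|$. The two terms of (4.4) give, respectively, $\|x-x^*\|\le2f(x)$ and $\|x-x^*\|\le2+f(x)/m$. Hence $\|v\|\ge1/2$ and $\|v\|\ge\min\{f(x)/4,m/2\}$. The claim follows from $f(x)^\theta\le\max\{1,f(x)\}$. ∎

### 4.3. A nonconvex family with a known analytic data term

Fix integers $T\ge1$ and $m\ge2$. The construction has $T$ paths of length $m$. The regularizer ties together the two ends of each path. Once the end of one path is large, the data term pushes up the beginning of the next.

**The matrix.** Let $V=\{1,\dots,T\}\times\{0,\dots,m\}$, $\operatorname{lev}(j,i)=(j-1)m+i$, and $K=Tm$. The nodes $(j,m)$ and $(j+1,0)$ have the same level, and thus the same label. Write $b_j=\xi_{j,0}$ and $a_j=\xi_{j,m}$. With $\varrho_0=\varrho_m=m^{-1/2}$ and $\varrho_i=1$ otherwise, set
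$$(B\xi)_{j,0}=0,\qquad(B\xi)_{j,i}=\varrho_i\xi_{j,i}-\varrho_{i-1}\xi_{j,i-1}\quad(1\le i\le m).$$
Then $\|B\|\le2$. The kernel of $B$ has an orthogonal basis $e_1,\dots,e_T$, where $e_j$ is supported on path $j$, equals $1$ at its ends, and equals $m^{-1/2}$ inside. In particular $\|e_j\|^2\le3$.

For $\xi'=\xi-\sum_jb_je_j$, telescoping gives $|\varrho_i\xi'_{j,i}|\le\sqrt m\,\|(B\xi)_{j,\cdot}\|$. Summing the resulting bounds on $|\xi'_{j,i}|^2$, we obtain
$$\operatorname{dist}(\xi,\ker B)\le\sqrt2\,m\|B\xi\|.\tag{4.5}$$

**The data term.** Let $\sigma(a)$ equal $0$ for $a\le1$, $3(a-1)^2-2(a-1)^3$ for $1\le a\le2$, and $1$ for $a\ge2$. Define
$$\chi(b)=\int_{-\infty}^b\big(\min\{1+t,1,5-t\}\big)_+\,dt,\qquad\Theta(a)=\int_{-\infty}^a\big(\min\{t-1,1,T+4-t\}\big)_+\,dt,$$
$$\ell(a,b)=\tfrac12b_-^2-\sigma(a)\chi(b).$$
These formulas give the following properties.

- (P1) $\ell$ and $-\Theta$ are nonincreasing in each variable. They vanish at the origin together with their gradients. Their gradients are $L_1$-Lipschitz for an absolute constant $L_1\ge1$.
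- (P2) If $a\ge2$ and $b\le4$, then $\partial_b\ell(a,b)\le-1$. Also, $\Theta'=1$ on $[2,T+3]$.
- (P3) $\ell$ and $-\Theta$ are convex on each of the regions $\{a\le1\}$ and $\{a\ge2\}$.

For (P2) and (P3), note that when $a\ge2$, the derivative $\partial_b\ell$ equals $b$, $-1$, $b-5$, and $0$ on the successive intervals separated by $-1,4,5$.

For $x\in\mathbb R^n$, let $a_{j,q}$ and $b_{j,q}$ be its entries at copy $q$ of the nodes $(j,m)$ and $(j,0)$. Put
$$\Phi(x)=\ell(2,b_{1,1})+\sum_{q=1}^d\Big(\sum_{j=1}^{T-1}\ell(a_{j,q},b_{j+1,q})-\Theta(a_{T,q})\Big).$$
The summands involve disjoint variables, so $\nabla\Phi$ is $L_1$-Lipschitz. Set
$$\kappa=\frac1{220},\qquad\nu=\frac{\kappa^2}T,\qquad R=\frac{18T}\kappa,\qquad\gamma=\frac1{16R},\qquad\omega=\frac\gamma m,\qquad L_0=18L_1,$$
and, with $\zeta$ standard Gaussian in $\mathbb R^n$, define
$$\bar f_0(x)=\Phi(x)+\tfrac\nu2\|x\|^2+8L_1(\|x\|-R)_+^2,\qquad f_0(x)=\mathbb E\,\bar f_0(x+\upsilon\zeta).$$
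Here $\upsilon>0$ is chosen so that $L_0\upsilon\sqrt n\le\gamma$ and $8L_1\upsilon^2n\le\nu$.

As a Gaussian convolution of a continuous function of quadratic growth, $f_0$ is real analytic. Its gradient is $L_0$-Lipschitz, and
$$|f_0-\bar f_0|\le\gamma,\qquad\|\nabla f_0-\nabla\bar f_0\|\le\gamma\quad\text{on }\mathbb R^n.\tag{4.6}$$
Take $f_1$ as in (4.4), with $\bar b=0$. Neither $f_0$ nor $g$ depends on $(\pi,G)$.

The many unselected copies could create additional stationary points. The next lemma excludes this and gives a global bound on the slope.

**Lemma 6.** *Suppose $m\ge4L_1R$. For every $d$ and every admissible pair:*

*(i) $f(0)-f^*\le11T$;*

*(ii) $f$ has exactly one stationary point $x^*$, which is its minimizer, and $\|x^*\|<R$, $\|\Pi_Kx^*\|>T$;*

*(iii) for every $x$ and every $\theta\in[1/2,1)$,*
$$\operatorname{dist}(0,\partial f(x))\ge\min\Big\{10^{-5}\Big(\frac{f(x)-f^*}T\Big)^\theta,\ \frac m8\Big\}.$$

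*Proof. Step 1: function values.* Write $x=U\xi+z$, where $z$ vanishes on the selected coordinates. Each summand of $\Phi$ involves only selected or only unselected coordinates. Hence $\Phi(x)=F(\xi)+\Phi_0(z)$, where, with $a_0=2$,
$$F(\xi)=\sum_{j=1}^T\ell(a_{j-1},b_j)-\Theta(a_T).$$
By (P1), $\|\nabla\Phi_0(z)\|\le L_1\|z\|$ and $|\Phi_0(z)|\le L_1\|z\|^2/2$. We have $0\le\chi\le5$ and $0\le\Theta\le3T$, as well as $a\sigma'(a)\le3$, $b\chi'(b)\le5$, and $a\Theta'(a)\le5T$. These bounds give
$$F\ge-9T,\qquad F(0)\le0,\qquad\nabla F(\xi)^T\xi\ge F(\xi)-30T.\tag{4.7}$$
Introduce
$$\mathcal R(x)=\tfrac\nu2\|x\|^2+8L_1(\|x\|-R)_+^2+m(\|x\|-R)_+,$$
$$S=m\|G_\pi x\|+\mathcal R(x),\qquad H=F(\xi)+9T+S\ge S.$$
Since $\|G_\pi x\|^2=\|B\xi\|^2+\|z\|^2$, we have
$$L_1\|z\|^2\le S/2.\tag{4.8}$$
Indeed, if $\|z\|\le2R$, then $L_1\|z\|^2\le m\|z\|/2$. Otherwise $\|x\|>2R$, and $\mathcal R(x)\ge2L_1\|x\|^2$.

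By (4.6) and $m\|G-G_\pi\|\le\gamma$,
$$|f(x)-\Phi(x)-S|\le\gamma+\gamma\|x\|\le\gamma+\frac{2\gamma^2}\nu+\frac\nu8\|x\|^2\le T+\frac S4.$$
Together with (4.8), this gives
$$F(\xi)+\tfrac12S-T\le f(x)\le F(\xi)+\tfrac32S+T.$$
Thus $f$ is coercive and $f^*\ge-10T$. This proves (i), and also
$$f(x)-f^*\le\tfrac32H+2T.\tag{4.9}$$

*Step 2: a radial estimate.* Let $v\in\partial f(x)$. Subgradients of $m\|G\cdot\|$ at $x$ have the form $mG^Tu$, with $\|u\|\le1$ and $u^TGx=\|Gx\|$. Taking $w=mG_\pi^Tu$, we can therefore write
$$v=\nabla\Phi(x)+w+w'+r,\qquad w'\in\partial\mathcal R(x),\quad\|r\|\le2\gamma,$$
where
$$w\perp U(\ker B),\qquad w^Tx\ge m\|G_\pi x\|-2\gamma\|x\|.\tag{4.10}$$
Convexity and $\mathcal R(0)=0$ give $x^Tw'\ge\mathcal R(x)$. Taking the inner product of $v$ with $x$ and using (4.7) and (4.8), we find
$$(\|v\|+4\gamma)\|x\|\ge F(\xi)-30T+\tfrac12S\ge\tfrac12H-39T.\tag{4.11}$$
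Note that $4\gamma\le\kappa$.

*Step 3: location of points with small slope.* Suppose $\|v\|\le\kappa$, and put $t=\kappa\|x\|/T$. Since $H\ge\nu\|x\|^2/2$, (4.11) gives $2t\ge t^2/4-39$. Hence $t<18$, that is, $\|x\|<R$. It follows that $w'=\nu x$ and $\|w'\|<18\kappa$. Therefore
$$v':=\nabla\Phi(x)+w\quad\text{satisfies}\quad\|v'\|\le20\kappa.$$

Let $p_j=\nabla F(\xi)^Te_j=\partial_{a_j}F+\partial_{b_j}F$. By (4.10),
$$\|p\|^2=v'^TU\sum_jp_je_j\le20\sqrt3\,\kappa\|p\|.$$
All partial derivatives of $F$ are nonpositive, so the two terms of $p_j$ cannot cancel. Consequently
$$\|\nabla F(\xi)\|\le\|p\|\le35\kappa<1.\tag{4.12}$$
This bound is independent of $T$.

Let $\bar\xi$ be the projection of $\xi$ onto $\ker B$. By (4.5), (4.10), and (4.12),
$$\begin{aligned}\tfrac12\|\xi-\bar\xi\|+\tfrac m2\|z\|-2\gamma R&\le w^Tx=(v'-\nabla\Phi(x))^T\big(U(\xi-\bar\xi)+z\big)\\&\le55\kappa\|\xi-\bar\xi\|+(20\kappa+L_1R)\|z\|.\end{aligned}$$
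Since $55\kappa=1/4$ and $m\ge4L_1R$, we obtain
$$\|\xi-\bar\xi\|+\|z\|\le8\gamma R=\tfrac12.$$
The two ends of each path agree in $\bar\xi$, so $|a_j-b_j|<1$ for $1\le j\le T$.

If $a_{j-1}\ge2$, then (P2) and (4.12) force $b_j>4$, and hence $a_j>3$. Starting from $a_0=2$, induction gives $a_j>3$ for all $j\ge1$. Applying (P2) and (4.12) to $\Theta$ then gives $a_T>T+3$.

We have shown that $\|x\|<R$, that $\|\Pi_Kx\|>T$, and that $x$ lies in the convex set
$$\mathcal C=\{x:\ a_{j,q}\ge3\text{ if }q=\pi_{jm},\ \ a_{j,q}\le\tfrac12\text{ otherwise},\ \ 1\le j\le T\}.$$

*Step 4: convexity at points with small slope.* By (P3), $\Phi$ is convex on the $\frac12$-neighborhood of $\mathcal C$. Its Hessian exists almost everywhere and has norm at most $L_1$. The remaining part of $\bar f_0$ is $\nu$-strongly convex. On $\mathcal C$ we therefore have
$$\nabla^2f_0\succeq\big(\nu-L_1\mathbb P(\upsilon\|\zeta\|\ge\tfrac12)\big)I\succeq(\nu-4L_1\upsilon^2n)I\succeq\tfrac\nu2I.$$
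Coercivity gives a minimizer $x^*$, which belongs to $\mathcal C$ by Step 3. For $v\in\partial f(x)$ with $\|v\|\le\kappa$, it follows that
$$f^*\ge f(x)+v^T(x^*-x)+\tfrac\nu4\|x^*-x\|^2\ge f(x)-\|v\|^2/\nu.$$
Taking $v=0$ proves uniqueness and completes (ii).

Put $s=(f(x)-f^*)/T$. The last display gives $s\le\|v\|^2/\kappa^2\le1$. Hence $\|v\|\ge\kappa\sqrt s\ge\kappa s^\theta$, which proves (iii) for these subgradients.

*Step 5: the remaining slopes.* Suppose $\kappa<\|v\|\le m/8$. Since $\|x\|\le R+H/m$, (4.11) yields
$$\tfrac12H-39T\le2\|v\|\,\|x\|\le2R\|v\|+\tfrac14H.$$
Combining this with (4.9), we get
$$s\le216\|v\|/\kappa+236\le452\|v\|/\kappa\le10^5\|v\|.$$
Also $1\le10^5\|v\|$, so $s^\theta\le10^5\|v\|$. Subgradients with $\|v\|>m/8$ satisfy the required bound trivially. ∎

### 4.4. The lower bound

Rescaling the two families gives the main result.

**Theorem 3.** *Fix $L,M,c,\Delta>0$ and $\theta\in[0,1)$ satisfying Assumption 2. There is $C_\theta>0$, depending only on $\theta$, such that the following holds for small $\delta$. For every $P\ge1$ and $\varpi\in(0,1)$, there exist a dimension $n$, a real analytic function $f_0$, a nonnegative semialgebraic function $g$, and a set $\mathcal A$ of matrices with these properties.*

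*(i) For every $A\in\mathcal A$, problem (1.1) satisfies Assumption 1 and has exactly one stationary point $x^*$.*

*(ii) For every randomized method with at most $\mathcal W(\delta)/C_\theta$ rounds of width $P$, there is $A\in\mathcal A$ for which, with probability at least $1-\varpi$,*
$$\|\hat x-x^*\|>\phi(\delta)\qquad\text{and}\qquad f(\hat x)-f^*>\delta.$$

*If (ii) is required only for deterministic methods, $n$ can be taken polynomial in $P$ and $1/\delta$, with the other parameters fixed.*

*Proof.* By Lemma 1, the distance bound in (ii) implies the value bound. We first apply Lemma 4 to the two families, with $d$ large enough and $\mathcal A$ the set of matrices arising from admissible pairs.

- (a) In the convex family, any point within $\tau=4^{-J-2}$ of $x^*$ finds $\pi$, with $Q=Jm$ and $\bar R=2$.
- (b) In the nonconvex family, any point within $\tau=T/2$ of $x^*$ finds $\pi$, with $Q=Tm-1$ and $\bar R=2R$.

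In each case, every method with at most $Q$ rounds comes within $\tau$ of $x^*$ with probability at most $\varpi$ on some member of the family.

For $\epsilon,\lambda>0$, replace $f_0$ and $g$ by $\epsilon\lambda f_0(\cdot/\lambda)$ and $\epsilon\lambda g(\cdot/\lambda)$, keeping $A$. This multiplies distances by $\lambda$, slopes by $\epsilon$, and values by $\epsilon\lambda$. We always take $m=\lfloor M/(6\epsilon)\rfloor$, so the scaled $g$ is $M$-Lipschitz. If $m\ge1$, Assumption 2 gives
$$m\epsilon/8\ge M/96\ge c\Delta^\theta.\tag{4.13}$$
Define $\bar s$ by
$$\bar s^{\,1-\theta}=4\cdot10^5\,c\,\phi(\delta).$$
The ratio $\bar s/\delta$ depends only on $\theta$. Below, $C_\theta$ may increase from one occurrence to the next.

*The first term, for $0<\theta<1$.* Use the convex family with $J=1$, $\epsilon=4c\bar s^\theta$, and $\lambda=\bar s/\epsilon$. For small $\delta$ we have $m\ge2$, and the initial gap $\bar s\sqrt m=O(\delta^{1-\theta/2})$ is at most $\Delta$. Lemma 5 and (4.13) give (2.1). The distance in (a) becomes
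$$\lambda/64=\bar s^{\,1-\theta}/(256c)\ge\phi(\delta).$$
Thus $Q=m\ge M/(C_\theta c\delta^\theta)$ rounds do not suffice. This proves the theorem for $0<\theta<1/2$, since the bracket in (2.2) is then at most $2$ for small $\delta$.

*The second term, for $1/2\le\theta<1$.* Set
$$\epsilon=10^5c\bar s^\theta,\qquad\lambda=\frac{L_0\epsilon}L,\qquad T=\Big\lfloor\frac{\bar s}{\epsilon\lambda}\Big\rfloor=\Big\lfloor\frac{L\bar s^{\,1-2\theta}}{10^{10}L_0c^2}\Big\rfloor.$$
Then $1+L\delta^{1-2\theta}/c^2\le C_\theta(T+1)$. If $T=0$, the convex family already gives the result.

If $T\ge1$, use the nonconvex family. Since $T/m=O(\delta^{1-\theta})$, the condition $m\ge4L_1R$ holds for small $\delta$. The scaled $f_0$ has an $L$-Lipschitz gradient. Moreover $\bar s/2\le\epsilon\lambda T\le\bar s$, so the initial gap is at most $11\bar s\le\Delta$ for small $\delta$.

At a point with scaled gap $s\in(0,\Delta]$, Lemma 6 and (4.13) bound the slope from below by
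$$\min\{10^{-5}\epsilon(s/\bar s)^\theta,\ m\epsilon/8\}\ge cs^\theta.$$
Thus Assumption 1 holds. The distance in (b) becomes
$$\lambda T/2\ge\bar s/(4\epsilon)=\phi(\delta),$$
and $Q=Tm-1\ge\mathcal W(\delta)/C_\theta$.

*The case $\theta=0$.* Use the convex family with $\epsilon=4c$ and $\lambda=\Delta/(\epsilon\sqrt m)$. Assumption 2 gives $m\ge4$, and Lemma 5 gives Assumption 1. Let $J$ be the largest integer with $\lambda4^{-J-2}\ge\delta/c$. For small $\delta$, we have $J\ge\frac12\log_4(\Delta/\delta)\ge1$. Hence $Q=Jm\ge\mathcal W(\delta)/C_\theta$.

Finally, in each case $|V|$, $Q$, $1/\omega$, and $\bar R/\tau$ are polynomially bounded in $1/\delta$, and $\|B-I\|_F^2\le9|V|$. Lemma 4(i) gives the statement about deterministic methods. ∎

**Remark 1.** In the nonconvex family, the initial gap is already $O(\delta)$. The full lower bound is therefore incurred in reducing the error by a constant factor.

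## 5. Conclusions

Under Assumptions 1 and 2, and for small $\delta$, Theorems 1 and 3 identify the dimension-free number of products needed for (1.1), up to a factor depending only on $\theta$. For $0<\theta<1$, its exponent in $1/\delta$ is $\max\{\theta,3\theta-1\}$. When $\theta>1/2$, or $\theta=1/2$ and $c^2\le L$, VMILA with a fixed relative tolerance and an averaged dual routine already has the optimal order. In this setting, no inner routine of the kind sought in [7] can improve the worst-case order.

Improvements remain possible with further structure, such as an explicitly known sparse operator or a quantitative dual error bound. We have not treated regularizers containing indicator functions, and we do not know whether the randomized lower bound holds in polynomial dimension.
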